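# Credit Scoring from Anonymous Neighbors: A $(\log t)^{3/2}$ Law for a Static Poisson Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much can be learned about a client by repeatedly observing its neighbors in the homophily network of Li, Wang, Djehiche and Hu. The true scores are constant and form a Poisson process of density $\rho$ on the line, which idealizes the middle class of a uniform population. Firstly, the published scores are taken to be readings with fresh Gaussian noise in each period. For estimators that see the published scores of the client and its neighbors, but not the neighbors' identities, the minimax mean square error after $t$ periods is of order $1/(t+\rho\log^{3/2}(et))$, uniformly in $\rho,t\ge1$. The exact constant is found for $t=o(\sqrt\rho)$. The existing filter belongs to this class, yet it reports a variance of order $1/(\rho t)$. Secondly, for the recursive estimator whose own outputs are published, the exact error is computed as $\rho\to\infty$. When $t$ then grows, this error tends to about $2.55\nu$ times the one-period Cramér–Rao bound, where $\nu$ is the meeting probability. Finally, the formulas are evaluated in a special case.

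## 1. Introduction

Lenders who face clients with short financial histories have reason to look at the people with whom those clients deal. Empirical work indicates that such networked data can improve the prediction of default (Óskarsdóttir et al., 2019). The usual explanation is homophily, the tendency of ties to form between people of similar creditworthiness.

Wei et al. (2016) analyzed this mechanism in a static model. Li et al. (2019) made it dynamic. In their model a client chooses new neighbors in every period by comparing its own true score with the scores published for others. They derived a filter for the case where the published scores come from individual data, and a recursive estimator for the case where the estimates themselves are published. Both use only the published scores of the neighbors. For constant true scores, the reported precision of both is about $nt$, where $n$ is the mean degree and $t$ is the number of periods.

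However, every period samples the same population, and its accidental irregularities do not average out. Related difficulties are known in other fields. Royle (2004) and Chandler and Royle (2013) modeled repeated counts of unmarked animals from a latent population. Houssineau et al. (2017, 2018) showed that unknown data association causes a loss of Fisher information in multi-object tracking, and quantified it in special cases. Work on broken samples (DeGroot and Goel, 1980; Bai and Hsing, 2005; Jiao et al., 2025) shows that, under suitable conditions, two shuffled samples carry only bounded evidence about their dependence. Lemma 3.2 below is in that spirit. To our knowledge, none of these works gives the joint dependence of the information on the density of a hidden population and on the number of periods, and no lower bound covering biased estimators is known for the scoring model.

The aim of this paper is to find that dependence when the true scores are constant and form a Poisson process of density $\rho$ on the line. Both scenarios of Li et al. are treated.

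Firstly, suppose that the published scores are independent noisy readings and that the neighbors are anonymous. We prove that the Fisher information lies between $\rho J_t$ and $\rho J_t+Ct$, where $J_t$ is an explicit series of order $\log^{3/2}(et)$ and $C$ does not depend on $\rho$ or $t$. The minimax error is of order

$$\frac1{t+\rho\log^{3/2}(et)} .$$

Thus, at high density, the filter of Li et al. can be improved by a factor of order $(\log t)^{3/2}$, and by no more within the anonymous class. If returning neighbors can be recognized, the information is at least of order $\rho t$.

Secondly, we compute the high-density error of the recursive estimator in every period. It has a positive floor. When $\nu$ exceeds a constant close to $0.39$, the floor lies above the Cramér–Rao bound that the estimator was designed to beat.

The remaining sections are arranged as follows. Section 2 describes the model. Section 3 proves the lower bound and constructs an estimator attaining it. Section 4 analyzes the recursive estimator. Section 5 gives numerical values, and Section 6 discusses the scope of the results.

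## 2. Mathematical model of credit scoring

### 2.1. Network modeling

Client $i$ has a true score $x_i$ and, in period $s$, a published score $y_i(s)$. Given the scores and the past, the directed links $g_{ij}(s)$, $j\ne i$, are independent with

$$\Pr(g_{ij}(s)=1)=p(y_j(s)-x_i),\qquad p(u)=\nu e^{-u^2/2},\quad 0<\nu\le1 .$$

The degree of client $i$ is $n_i(s)=\sum_jg_{ij}(s)$.

**Assumption 1.** The true scores are constant in time. The assessed client has index $0$ and score $x$. The unobserved scores $X=\{x_j\}$ of the other clients form a Poisson process of intensity $\rho$ on $\mathbb R$.

Li et al. (2019, Assumption 3) take $N$ constant scores that are uniformly distributed on $[0,M]$, and they study clients away from the endpoints. Assumption 1 is the local limit of that population as $N,M\to\infty$ with $N/M\to\rho$. In particular, it removes all boundary bias. We write

$$n=\rho\int p=\rho\nu\sqrt{2\pi}.$$

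Two standard facts about a Poisson process $\mathcal Z=\{\mathbf z_j\}$ of intensity $\rho\mu$ are used (Last and Penrose, 2017, Chapters 4 and 12). The first is the Mecke equation

$$\mathbb E\sum_jf(\mathbf z_j,\mathcal Z)=\rho\int\mathbb E f(\mathbf z,\mathcal Z+\delta_{\mathbf z})\,\mu(d\mathbf z),$$

together with its version for ordered pairs. For the second, let $H\in L^1(\mu^2)\cap L^2(\mu^2)$ have integral zero, and let $H_1(\mathbf z)=\int[H(\mathbf z,\mathbf z')+H(\mathbf z',\mathbf z)]\mu(d\mathbf z')$ be square integrable. Then

$$\sum_{j\ne l}H(\mathbf z_j,\mathbf z_l)=\rho\sum_jH_1(\mathbf z_j)+I_2,\qquad \mathbb EI_2^2\le2\rho^2\|H\|_{L^2(\mu^2)}^2 .\tag{1}$$

### 2.2. Problem formulation

1. **Risk prediction.** The published scores are $y_j(s)=x_j+v_j(s)$, with independent errors $v_j(s)\sim\mathcal N(0,R)$ and $R>0$. Let
$$\Pi_s=\sum_jg_{0j}(s)\,\delta_{y_j(s)}$$
be the unlabeled list of the neighbors' scores. An estimator is called *anonymous* if it is a measurable function of $(y_0(s),\Pi_s)_{s\le t}$. It may be biased, may keep all past data, and may depend on $\rho,\nu,R$. The filter of Li et al. (2019, Theorem 3.1) is anonymous. We seek
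$$r(\rho,t)=\inf_{\hat x\ \text{anonymous}}\ \sup_{x\in\mathbb R}\ \mathbb E_x(\hat x-x)^2 .$$

2. **Recursive scoring.** The score published for each client is its previous estimate. We seek the mean square error of the recursion of Li et al. (2019, Theorem 4.1).

## 3. Optimal anonymous estimation

This section treats the first scenario under Assumption 1. The constants $c,C>0$, and those implied by $\asymp$, depend only on $R$ and $\nu$.

The following heuristic explains the result. Moving $x$ from $0$ to $\delta$ multiplies $p(y-x)$ by about $1+\delta y$. A slope $\delta$ in the population density has the same effect. After $t$ periods, only clients within a distance $L\asymp\sqrt{\log t}$ have been seen, and the accidental slope of a Poisson sample on $[-L,L]$ has variance $3/(2\rho L^3)$. The work lies in showing that no finer feature of the data removes this ambiguity.

### 3.1. Optimal weighting of neighbors

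Let $\varphi$ be the $\mathcal N(0,R)$ density, let $\Phi f=\varphi*f$, and let $\iota(z)=z$. Define $\theta,\sigma>0$ by

$$\cosh\theta=1+R,\qquad\sigma^2=\sinh\theta .$$

Let $h_l$ be the orthonormal Hermite functions, with $h_0(u)=\pi^{-1/4}e^{-u^2/2}$, and put

$$\lambda_l=\nu e^{-(l+1/2)\theta},\qquad \omega_m=\frac{t\lambda_{2m+1}}{1+(t-1)\lambda_{2m+1}},\qquad c_m=\int u\,h_{2m+1}(u)\,du .$$

The objects needed below are

$$J_t=\sigma^3\sum_{m\ge0}\omega_mc_m^2,\qquad \eta(z)=\sigma\sum_{m\ge0}\omega_mc_mh_{2m+1}(z/\sigma),$$

$$\psi=\iota-(1-1/t)\Phi\eta,\qquad V(z)=-\int_0^z\eta .$$

The coefficients of $\eta$ decay geometrically, so $\eta$ is an odd Schwartz function. The function $\psi$ will be the optimal weight of a neighbor.

**Lemma 3.1.**

*(i) We have $c_m^2=4\sqrt\pi\,(2m+1)\binom{2m}m4^{-m}$ and $J_t\asymp\log^{3/2}(et)$. As $t\to\infty$,*

$$J_t\sim\frac23\Big(\frac{2\sinh\theta}{\theta}\log t\Big)^{3/2}.$$

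*(ii) We have $t\Phi(p\psi)=\eta$ and*

$$J_t=t\int p\psi\iota=t\int p\psi^2+(1-1/t)\|\eta\|_2^2 .\tag{2}$$

*Moreover, $J_1=\nu\sqrt{2\pi}$, $\ \|\eta\|_2^2\le J_t\le tJ_1$, and $\int p\,(\Phi\eta)^2\le J_1$.*

*(iii) For all $t$ and $z$, $|V(z)|\le C(1+|z|^5)$.*

**Proof.** We use Mehler's formula, the bound $|h_l|\le1$, and the relations

$$h_l'=\sqrt{\tfrac l2}\,h_{l-1}-\sqrt{\tfrac{l+1}2}\,h_{l+1},\qquad uh_l=\sqrt{\tfrac l2}\,h_{l-1}+\sqrt{\tfrac{l+1}2}\,h_{l+1},\qquad h_l''=(u^2-2l-1)h_l$$

(Thangavelu, 1993, Chapter 1; Indritz, 1961).

(i) Put $b_m=\int h_{2m}$. Integrating the first two relations with $l=2m+1$ gives

$$\sqrt{m+1}\,b_{m+1}=\sqrt{m+\tfrac12}\,b_m,\qquad c_m=\sqrt{4m+2}\,b_m .\tag{3}$$

Since $b_0^2=2\sqrt\pi$, the formula for $c_m^2$ follows, and $c_m^2\sim8\sqrt m$.

Let $m_*=(\log t)/(2\theta)$. Then $t\lambda_{2m+1}=\lambda_1e^{-2\theta(m-m_*)}$. Also $\omega_m\le t\lambda_{2m+1}$ and $0\le1-\omega_m\le1/(t\lambda_{2m+1})$. Hence

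$$J_t=\sigma^3\sum_{m\le m_*}c_m^2+O(\sqrt{1+m_*})\sim\tfrac{16}3\sigma^3m_*^{3/2}.$$

This is the stated asymptotic formula. As $J_t$ is positive for every $t$, it also gives the order for all $t\ge1$.

(ii) A Gaussian integration shows that the operator $A=\Phi p\Phi$ has kernel

$$\frac{\nu}{\sqrt{2\pi}\,\sinh\theta}\exp\Big(-\frac{(z^2+z'^2)\cosh\theta-2zz'}{2\sinh^2\theta}\Big).$$

By Mehler's formula, its eigenfunctions are $\sigma^{-1/2}h_l(z/\sigma)$, with eigenvalues $\lambda_l$. The integral of $\iota$ against the eigenfunction of index $2m+1$ is $\sigma^{3/2}c_m$, and it is zero for even indices. Since $\Phi\iota=\iota$, comparing coefficients gives

$$\eta+(t-1)A\eta=t\Phi(p\iota).$$

This is the identity $t\Phi(p\psi)=\eta$. It follows that $t\int p\psi\iota=\int\eta\iota=J_t$. Substituting $\iota=\psi+(1-1/t)\Phi\eta$ gives the second equality in (2).

For $t=1$ we have $\psi=\iota$, so $J_1=\int p\iota^2=\nu\sqrt{2\pi}$. The three inequalities follow from $\omega_m\le\min(1,t\lambda_{2m+1})$ and $\int p(\Phi\eta)^2=\langle\eta,A\eta\rangle$.

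(iii) Let $B_m=\sum_{l\le m}b_lh_{2l}$ and $U_m=\sum_{l\le m}c_lh_{2l+1}$. By (3), the derivative of $B_m$ telescopes, and

$$B_m'=-\tfrac12c_mh_{2m+1},\qquad U_m=uB_m-B_m' .$$

For $l=2m+1$, write $h_l=(u^2h_l-h_l'')/(2l+1)$. Use $|h_l|\le1$, $|h_l'|\le\sqrt{2l+2}$ and $c_m\le Cl^{1/4}$. This gives

$$|B_m(u)-B_m(0)|\le C(1+|u|^3)$$

uniformly in $m$. The identity $\int B_mh_0=b_0$ then bounds $B_m(0)$. Consequently $|\int_0^uU_m|\le C(1+|u|^5)$.

Finally, $\omega_m$ decreases to zero, and summation by parts gives

$$\eta(\sigma u)=\sigma\sum_m(\omega_m-\omega_{m+1})U_m(u).$$

The weights are nonnegative and their sum is at most one, which proves (iii). ∎

### 3.2. Fisher information

By translation invariance, the information does not depend on $x$, so we take $x=0$. Give client $j$ the mark $o_j(s)=y_j(s)$ if it is a neighbor in period $s$, and $o_j(s)=\emptyset$ otherwise. Given $x_j=z$, the marks are independent with a common law $\kappa(z,\cdot)$. This law has density

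$$k(z,y)=\varphi(y-z)p(y)$$

on $\mathbb R$ and mass $1-q(z)$ at $\emptyset$, where

$$q(z)=\Phi p(z)=\frac{\nu}{\sqrt{1+R}}\,e^{-z^2/(2+2R)}\le q(0)<1 .$$

For a function $f(z,y)$ of polynomial growth, define

$$\ell_f(z,y)=f(z,y),\qquad \ell_f(z,\emptyset)=-\frac{\int k(z,y)f(z,y)\,dy}{1-q(z)},\qquad S_s(f)=\sum_j\ell_f(x_j,o_j(s)).$$

The sum converges absolutely, is linear in $f$, and satisfies $\mathbb E[S_s(f)\mid X]=0$.

The variance of $S_s(f)$ is proportional to $\rho$. The next lemma shows that, for a suitably centered function, hiding the labels removes this factor.

**Lemma 3.2.** *Suppose that $D$ has polynomial growth and that $\int\varphi(y-z)D(z,y)\,dz=0$ for all $y$. Then, for every $\rho>0$,*

$$\mathbb E\Big[\big(\mathbb E[S_s(D)\mid X,\Pi_s]\big)^2\Big]\le\frac{4\|\varphi\|_\infty}{1-q(0)}\iint kD^2 .$$

**Proof.** The points $(x_j,o_j(s))$ form a Poisson process of intensity $\rho\mu$, where $\mu=dz\,\kappa(z,do)$. For a neighbor and a non-neighbor, put

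$$H\big((z,y),(z',\emptyset)\big)=\frac{\varphi(y-z')\,[D(z,y)-D(z',y)]}{1-q(z')},$$

and put $H=0$ for all other ordered pairs. Let $U$ be the sum of $H$ over ordered pairs of distinct points.

For bounded $F=F(X,\Pi_s)$, the Mecke equation gives

$$\mathbb E[FU]=\rho^2\iiint p(y)\varphi(y-z)\varphi(y-z')[D(z,y)-D(z',y)]\;\mathbb EF(X+\delta_z+\delta_{z'},\Pi_s+\delta_y)\,dz\,dz'\,dy .$$

The integrand is antisymmetric in $(z,z')$, because $F$ cannot tell which of the two clients supplied $y$. Hence $\mathbb E[U\mid X,\Pi_s]=0$.

By the centering of $D$, integrating out the second argument of $H$ gives $D(z,y)$ at a neighbor $(z,y)$. Integrating out the first argument gives $\ell_D(z',\emptyset)$ at a non-neighbor $(z',\emptyset)$. Thus $H$ has integral zero and $H_1=\ell_D$. Formula (1) reads $U=\rho S_s(D)+I_2$, so

$$\mathbb E[S_s(D)\mid X,\Pi_s]=-\rho^{-1}\mathbb E[I_2\mid X,\Pi_s].$$

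The second moment of the right side is at most $2\|H\|^2$. Finally,

$$\|H\|^2\le\frac{\|\varphi\|_\infty}{1-q(0)}\iiint k(z,y)\varphi(y-z')[D(z,y)-D(z',y)]^2=\frac{2\|\varphi\|_\infty}{1-q(0)}\iint kD^2 .\qquad∎$$

**Theorem 3.3.** *Under Assumption 1, the Fisher information $I(\rho,t)$ of the anonymous data in the first scenario satisfies*

$$\rho J_t+t/R\le I(\rho,t)\le\rho J_t+Ct\qquad\text{for all }\rho>0,\ t\ge1 .$$

**Proof.** The client's own scores are independent of $\Pi=(\Pi_s)_{s\le t}$ and contribute $t/R$. It remains to study $\Pi$.

*Step 1: the score.* The clients that are neighbors at least once, with their positions and marks, form a finite Poisson process. Its total intensity does not depend on $x$. Its density is smooth in $x$ and has finite, constant Fisher information, so this family is regular. The data $\Pi$ are a function of this process, and their score is therefore the conditional expectation of its score.

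At $x=0$, the logarithmic derivative of a mark's law is $y$ for a neighbor and $q'(z)/(1-q(z))$ for a non-neighbor. This is $\ell_f$ for $f(z,y)=y$. The corresponding terms of the clients never seen are independent of $\Pi$ and have mean zero by symmetry, so they may be included. Thus the score of $\Pi$ is $\mathbb E[S\mid\Pi]$, where

$$S=\sum_{s\le t}S_s(y).$$

We split $y=f_1+f_2+D$, with

$$f_1(z,y)=\psi(y)-\eta(z)/t,\qquad f_2(z,y)=V(z)(y-z)/R .$$

*Step 2: the first part.* By Lemma 3.1(ii), $\int k(z,y)\psi(y)\,dy=\eta(z)/t$. Hence $\ell_{f_1}(z,\emptyset)=-\eta(z)/t$, and

$$\sum_sS_s(f_1)=T-\sum_j\eta(x_j),\qquad T=\sum_s\int\psi\,d\Pi_s .\tag{4}$$

*Step 3: the second part.* This part corresponds to moving each hidden client along $V$, since $\ell_{f_2}(z,o)=V(z)\,\partial_z\log\kappa(z,o)$. Let $F(\Pi)$ be bounded. Let $G(z)$ be the change in $\mathbb EF$ caused by adding a client at $z$. Then $|G|\le2t\|F\|_\infty q$.

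The Mecke equation, integration by parts and $\int\eta=0$ give

$$\mathbb E\Big[F\sum_sS_s(f_2)\Big]=\rho\int VG'=\rho\int\eta G=\mathbb E\Big[F\sum_j\eta(x_j)\Big].$$

Given $\Pi$, this cancels the hidden term in (4). Therefore

$$\mathbb E[S\mid\Pi]=T+Z,\qquad Z=\mathbb E\Big[\sum_sS_s(D)\,\Big|\,\Pi\Big].$$

*Step 4: the remainder.* We have

$$D(z,y)=(1-1/t)\Phi\eta(y)+\eta(z)/t-V(z)(y-z)/R .$$

Integration by parts gives $\int\varphi(y-z)V(z)(y-z)R^{-1}dz=\Phi\eta(y)$. So $D$ has the centering required in Lemma 3.2. By Lemma 3.1(ii) and (iii),

$$\iint kD^2\le3\int p(\Phi\eta)^2+3\|\eta\|_2^2/t^2+3R^{-2}\iint k\,V(z)^2(y-z)^2\le C .$$

Given $X$, the periods are independent. Hence $\mathbb E[S_s(D)\mid X,\Pi]=\mathbb E[S_s(D)\mid X,\Pi_s]$, and these $t$ variables are independent and centered given $X$. Lemma 3.2 and Jensen's inequality yield $\mathbb EZ^2\le Ct$.

*Step 5: orthogonality.* Since $\psi$ is odd, $\mathbb ET=0$. The covariance formula for Poisson sums and (2) give

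$$\mathbb ET^2=\rho\Big(t\int p\psi^2+t(t-1)\|\eta/t\|_2^2\Big)=\rho J_t,\qquad\mathbb E[ST]=\rho t\int p\psi\iota=\rho J_t .\tag{5}$$

Thus $\mathbb E[TZ]=0$, and the information in $\Pi$ equals $\rho J_t+\mathbb EZ^2$. ∎

### 3.3. Minimax error

Let $\tilde x$ be the mean of the points of $\Pi_1$, or $y_0(1)$ if $\Pi_1$ is empty. We correct it by one scoring step, in the usual way (van der Vaart, 1998, Section 5.7):

$$\hat x^*=\tilde x+\frac{T(\tilde x)}{\rho J_t},\qquad T(u)=\sum_{s\le t}\int\psi(y-u)\,\Pi_s(dy).$$

**Theorem 3.4.** *Under Assumption 1, the following statements hold in the first scenario.*

*(i) For all $\rho>0$ and $t\ge1$, every anonymous estimator $\hat x$ and every interval $\mathcal I$ of length $2L$ satisfy*

$$\sup_{x\in\mathcal I}\mathbb E_x(\hat x-x)^2\ge\frac1{\rho J_t+Ct+\pi^2/L^2}.$$

*(ii) For $\rho\ge1$ and every $x$,*

$$\mathbb E_x(\hat x^*-x)^2\le\frac{(1+Ct/\sqrt\rho)^2}{\rho J_t}.$$

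*(iii) Uniformly in $\rho\ge1$ and $t\ge1$,*

$$r(\rho,t)\asymp\frac1{t+\rho\log^{3/2}(et)} .$$

*If $t/\sqrt\rho\to0$, then $r(\rho,t)\sim1/(\rho J_t)$.*

**Proof.** (i) By the van Trees inequality (Gill and Levit, 1995), the error averaged over a smooth prior vanishing at the ends of $\mathcal I$ is at least $1/(I(\rho,t)+I_{\rm prior})$. The squared-cosine prior on $\mathcal I$ has $I_{\rm prior}=\pi^2/L^2$. Now apply Theorem 3.3.

(ii) By equivariance we may take $x=0$. Each $\Pi_s$ is a Poisson process of intensity $\rho p$. Given $n_0(1)=d\ge1$, the variable $\tilde x$ is $\mathcal N(0,1/d)$. Since $n_0(1)$ is Poisson with mean $n$, it follows that $\|\tilde x\|_8\le C\rho^{-1/2}$.

Lemma 3.1(ii) gives

$$\|\psi'\|_\infty+\|\psi''\|_\infty\le1+C\|\eta\|_2\le C\sqrt{J_t},\qquad\mathbb ET'(0)=-\rho t\int p\psi'=-\rho J_t .$$

Let $N_t=\sum_{s\le t}n_0(s)$. Bounding each period separately by the fourth-moment formula for Poisson sums, we obtain

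$$\|T'(0)+\rho J_t\|_4\le Ct\sqrt{\rho J_t},\qquad\|N_t\|_4\le Ct\rho .$$

By Taylor's formula,

$$\rho J_t\,|\hat x^*|\le|T(0)|+|\tilde x|\,|T'(0)+\rho J_t|+\tilde x^2\|\psi''\|_\infty N_t .$$

By (5) and Hölder's inequality, the right side has $L^2$ norm at most $\sqrt{\rho J_t}+Ct\sqrt{J_t}$. This proves (ii).

(iii) Letting $L\to\infty$ in (i) gives the lower bounds. Together with (ii), it also gives the asymptotic equivalence.

For the uniform upper bound, the mean of the client's own scores always gives $r\le R/t$. If $t>\rho^2$, then $\rho\log^{3/2}(et)\le Ct$, and this suffices. If $t\le\rho^2$, apply (ii) to the first $t'=\min(t,\lceil\sqrt\rho\rceil)$ periods. Since $t^{1/4}\le t'\le2\sqrt\rho$, we get $r\le C/(\rho\log^{3/2}(et))$. The smaller of the two upper bounds has the required order. ∎

**Remark 1.** For constant scores, the filter of Li et al. has error

$$P(t|t)\Big(\sum_s\int(y-x)\,\Pi_s(dy)+O(1)\Big),$$

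where $P(t|t)^{-1}=P(0|0)^{-1}+t/R+N_t$. For fixed $t$ and $x$, as $\rho\to\infty$, we have $ntP(t|t)\to1$ in every $L^m$. The sum is centered and has variance $nt+\rho t(t-1)\|q'\|_2^2$. Hence

$$n\cdot\mathrm{MSE}\longrightarrow\frac1t+\Big(1-\frac1t\Big)\frac{\nu}{(2+2R)^{3/2}} .\tag{6}$$

The reported value $1/t$ is correct for one period. It would remain correct if the population were redrawn in every period.

The loss in Theorem 3.3 is caused by anonymity, as the next lemma shows.

**Lemma 3.5.** *In the same setting, suppose that the evaluator still sees only neighbors but recognizes a neighbor when it returns. Then the Fisher information is at least $c\rho t$.*

**Proof.** For each client, put

$$\bar g=t^{-1}\sum_sg_{0j}(s),\qquad\bar y=t^{-1}\sum_sg_{0j}(s)y_j(s).$$

Take $x=0$. Given $x_j=z$, this pair has mean $(q(z),-q'(z))$ and total variance at most $t^{-1}\int k(z,y)(1+y^2)\,dy$.

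The arc $1<z<2$ of the curve of means is a graph $\bar y=B(\bar g)$. Choose a smooth bump $\chi\ge0$ that is positive at a point of this arc. Make its support so small that it avoids $\bar g=0$ and meets the curve only in the arc. The function $G=\chi\cdot(\bar y-B(\bar g))$ is Lipschitz and vanishes on the whole curve. Its sum over all clients is therefore an observable statistic with variance at most $C\rho/t$.

Changing the true score from $0$ to $x$ has the same effect, in law, as replacing $\bar y$ by $\bar y+x\bar g$. So the derivative of the mean of this statistic is $\rho\int\mathbb E[\bar g\,\partial_{\bar y}G\mid z]\,dz$. The integrand is dominated by $Cq(z)$. By the law of large numbers, the integral tends to $\int q\,\chi(q,-q')\,dz>0$ as $t\to\infty$.

The Cramér–Rao inequality proves the claim for large $t$. For bounded $t$, it follows from Theorem 3.3. ∎

## 4. Recursive scoring with published estimates

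### 4.1. Scoring framework

We keep Assumption 1 and take $x=0$. The initial estimates are $\hat x_i(0)=x_i+v_i$, with independent $v_i\sim\mathcal N(0,P)$ and $P>0$. In period $s$ the lender publishes $y_i(s)=\hat x_i(s-1)$, observes the links, and sets

$$\hat x_i(s)=\hat x_i(s-1)+K_i(s)\sum_jg_{ij}(s)\big(\hat x_j(s-1)-\hat x_i(s-1)\big).\tag{7}$$

Two choices of gain are considered. In both, $\gamma_1=1$.

- **Original gains.** As in Li et al., $K_i(s)=\hat P_i(s)=(1/P+\sum_{r\le s}n_i(r))^{-1}$. We put $\gamma_s=1/s$.
- **Retuned gains.** Here $K_i(1)=\hat P_i(1)$ and $K_i(s)=\gamma_s/n$ for $s\ge2$, with arbitrary fixed $\gamma_s\in[0,1]$.

The proof of Theorem 4.5 in Li et al. identifies the error of a middle-class client with $\hat P_i(t)$. The theorem concludes that this error is below the one-period Cramér–Rao bound $1/n_i(t)$. We compute the error directly.

### 4.2. Performance analysis

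A *field* $a=(a_i)$ is a translation-invariant rule that attaches a number to every client. It may depend on the true scores, the initial errors and the independent uniform variables used to draw the links. An example is $e_i(s)=\hat x_i(s)-x_i$.

Write $\|a\|_m$ for the $L^m$ norm of $a_0$. For fields, $O(\cdot)$ and $o(\cdot)$ refer to every $L^m$ norm as $\rho\to\infty$ with $t$ fixed. By interpolation, a field that is $O(\rho^{-1/2})$ and has $L^2$ norm $O(\rho^{-1})$ is $o(\rho^{-1/2})$. Define

$$(\mathcal A_fa)_i=\rho^{-1}\sum_{j\ne i}f(x_j-x_i)\,a_j .$$

**Lemma 4.1.** *If $|f|\le f_0$, where $f_0(z)=(1+z^2)^{-1}$, then $\|\mathcal A_fa\|_m\le C_m\|a\|_{4m}$ for all $\rho\ge1$.*

**Proof.** The Poisson sum $W=\mathcal A_{f_0}1$ is $O(1)$. Jensen's inequality gives

$$|\mathcal A_fa|^m\le W^{m-1/2}\big(\mathcal A_{f_0}|a|^{2m}\big)^{1/2}.$$

By the Mecke equation and translation invariance, the roles of clients $0$ and $j$ can be exchanged. This yields $\mathbb E(\mathcal A_{f_0}|a|^{2m})_0=\mathbb E[W_0|a_0|^{2m}]$. Two applications of the Cauchy–Schwarz inequality finish the proof. ∎

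To state the result, let

$$\Lambda(\xi)=\xi^2e^{-\xi^2/2}\in[0,2/e],\qquad \tau_{s,t}=\gamma_s\prod_{s<r\le t}(1-\gamma_r),$$

$$\alpha_t=\prod_{s=2}^t\big(1-\gamma_s(1-\Lambda)\big),\qquad \beta_t=\frac{1-\alpha_t}{1-\Lambda}.$$

**Theorem 4.2.** *Under Assumption 1, for either choice of gains and each fixed $t\ge1$, the limit $\mathcal E_t=\lim_{\rho\to\infty}n\,\mathbb Ee_0(t)^2$ exists and equals*

$$\mathcal E_t=\Big(1-\frac\nu{\sqrt8}\Big)\sum_{s\le t}\tau_{s,t}^2+\frac\nu{\sqrt{2\pi}}\int\xi^2e^{-\xi^2}\big(\alpha_t^2+\beta_t^2+2e^{-P\xi^2/2}\alpha_t\beta_t\big)\,d\xi .\tag{8}$$

*In all cases $\mathcal E_t\ge\nu/\sqrt{32}$. For the original gains, $n\hat P_0(t)\to1/t$, whereas $\mathcal E_t>1/t$ for $t\ge2$ and*

$$\lim_{t\to\infty}\mathcal E_t=\nu C_*,\qquad C_*=\sum_{m\ge0}\frac{(m+1)(2m+1)!!}{(m+2)^{m+3/2}}\approx2.55 .$$

**Proof.** *Step 1: preliminary estimates.* Put $u_{ij}(s)=\hat x_j(s-1)-x_i$ and $w(u)=ue^{-u^2/2}/\sqrt{2\pi}$. Let $Y_i(s)=\sum_jg_{ij}(s)u_{ij}(s)$. Then

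$$\frac{Y_i(s)}n=\frac1\rho\sum_{j\ne i}w(u_{ij}(s))+\zeta_i(s),\qquad\zeta_i(s)=\frac1n\sum_{j\ne i}\big(g_{ij}(s)-p(u_{ij}(s))\big)u_{ij}(s).$$

A function $f$ with Gaussian decay satisfies $|f(z+e)|\le C(1+e^2)f_0(z)$. If $e(s-1)=O(1)$, Lemma 4.1 therefore shows that $\sum_jp(u_{ij})|u_{ij}|^m=O(\rho)$ for every $m\ge0$. Rosenthal's inequality, applied given the past, yields

$$\zeta(s)=O(\rho^{-1/2}),\qquad n_i(s)-\sum_jp(u_{ij}(s))=O(\rho^{1/2}).$$

If moreover $e(s-1)=O(\rho^{-1/2})$, Taylor's formula and Lemma 4.1 give, for each Schwartz function $f$,

$$\frac1\rho\sum_{j\ne i}f(u_{ij}(s))=(\mathcal A_f1)_i+(\mathcal A_{f'}e(s-1))_i+O(\rho^{-1})=\int f+O(\rho^{-1/2}).\tag{9}$$

The final expression is also valid for $s=1$, because the initial estimates of the other clients form a Poisson process of intensity $\rho$. In either case, $n_i(s)=n+O(\rho^{1/2})$ and $Y(s)=O(\rho^{1/2})$.

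Since $\hat P_i(s)\le\min(P,1/n_i(1))$ and $n_0(1)$ is Poisson with mean $n$, we have $\hat P(s)=O(\rho^{-1})$. It follows that $nK(s)=\gamma_s+O(\rho^{-1/2})$ and $1-K_i(1)n_i(1)=O(\rho^{-1})$.

Equation (7) can be written as $e_i(s)=(1-K_i(s)n_i(s))e_i(s-1)+K_i(s)Y_i(s)$. By induction, $e(s)=O(\rho^{-1/2})$ for all $s\ge1$, and

$$e(s)=(1-\gamma_s)e(s-1)+\gamma_sY(s)/n+O(\rho^{-1}).\tag{10}$$

*Step 2: linearization.* For an odd Schwartz function $f$, define the $O(\rho^{-1/2})$ fields

$$L^x[f]_i=\rho^{-1}\sum_{j\ne i}f(x_j-x_i),\qquad L^y[f]_i=\rho^{-1}\sum_{j\ne i}f(x_j+v_j-x_i).$$

Then $Y(1)/n=L^y[w]+\zeta(1)$. For $s\ge2$, (9) gives

$$Y(s)/n=L^x[w]+\mathcal A_{w'}e(s-1)+\zeta(s)+O(\rho^{-1}).\tag{11}$$

We claim that, for $L=L^x$ and for $L=L^y$,

$$\mathcal A_{w'}L[f]=L[w'*f]+o(\rho^{-1/2}),\qquad\mathcal A_{w'}\zeta(r)=o(\rho^{-1/2}).\tag{12}$$

At client $0$, the field $\mathcal A_{w'}L^y[f]$ equals $\rho^{-2}\sum_{j\ne0}\sum_{l\ne j}w'(x_j)f(x_l+v_l-x_j)$. The terms with $l=0$ contribute $O(\rho^{-1})$. Apply (1) to the remaining terms. Integrating out $l$ gives zero, and integrating out $j$ gives $(w'*f)(x_l+v_l)$. The remainder has $L^2$ norm $O(\rho^{-1})$. The argument for $L^x$ is the same.

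For the second claim, the variables $\zeta_j(r)$ are centered and independent across $j$, given the true scores and the history before period $r$. Hence

$$\mathbb E(\mathcal A_{w'}\zeta(r))_0^2=\rho^{-1}\mathbb E\big(\mathcal A_{(w')^2}\zeta(r)^2\big)_0=O(\rho^{-2}).$$

Lemma 4.1 and interpolation complete the proof of (12).

Now $\hat w(\xi)=-i\xi e^{-\xi^2/2}$, so convolution with $w'$ has Fourier multiplier $\Lambda$. We also have $\alpha_1=1$, $\beta_1=0$, and

$$\alpha_s=(1-\gamma_s+\gamma_s\Lambda)\alpha_{s-1},\qquad\beta_s=(1-\gamma_s+\gamma_s\Lambda)\beta_{s-1}+\gamma_s .$$

Induction using (10)–(12) and Lemma 4.1 gives

$$e(t)=L^y[f_t]+L^x[\tilde f_t]+\sum_{s\le t}\tau_{s,t}\zeta(s)+o(\rho^{-1/2}),$$

where $f_t$ and $\tilde f_t$ have Fourier transforms $\alpha_t\hat w$ and $\beta_t\hat w$.

*Step 3: the variance.* The $\zeta_0(s)$ are martingale differences, and they are orthogonal to the first two terms. By (9),

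$$n\,\mathbb E\zeta_0(s)^2\to\frac{\int u^2p(1-p)}{\int p}=1-\frac\nu{\sqrt8}.$$

The first two terms form a centered Poisson sum with variance $\rho^{-1}\int\mathbb E(f_t(z+v)+\tilde f_t(z))^2dz$, where $v\sim\mathcal N(0,P)$. Plancherel's identity now gives (8).

Since $0\le\alpha_t\le1$ and $\beta_t\ge1-\alpha_t$, the bracket inside the integral in (8) is at least $1/2$. Also $(2\pi)^{-1/2}\int\xi^2e^{-\xi^2}d\xi=1/\sqrt8$. Thus $\mathcal E_t\ge\nu/\sqrt{32}$.

For the original gains, $\tau_{s,t}=1/t$, and $0<\alpha_t<1$ for $t\ge2$. The bracket then exceeds $1/2\ge1/t$, which gives $\mathcal E_t>1/t$. Finally, $\Lambda\le2/e<1$ implies that $\alpha_t\to0$ uniformly. Therefore

$$\mathcal E_t\to\frac\nu{\sqrt{2\pi}}\int\frac{\xi^2e^{-\xi^2}}{(1-\Lambda(\xi))^2}\,d\xi .$$

Expanding $(1-\Lambda)^{-2}=\sum_m(m+1)\Lambda^m$ and integrating term by term gives $\nu C_*$. ∎

**Remark 2.** In this normalization, the one-period Cramér–Rao bound corresponds to $\mathcal E_t=1$. With the original gains, the error is below it for all large $t$ if $\nu<1/C_*$, and above it for all large $t$ if $\nu>1/C_*$. The first three terms of $C_*$ already sum to more than one. So the comparison fails in the boundary-free model at $\nu=1$, the value used in the simulations of Li et al.

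## 5. Numerical illustration

The table evaluates the formulas of Section 3 for $\nu=1$ and $R=1/4$, so that $\theta=\log2$. No simulation is involved. Each entry is a precision divided by the mean degree $n$, in the limit $\rho\to\infty$. It can be read as an equivalent number of independent periods.

| Number of periods $t$ | 1 | 5 | 15 | 100 | 1000 |
|---|---|---|---|---|---|
| Reported by the filter of Li et al. | 1 | 5 | 15 | 100 | 1000 |
| Achieved by that filter, from (6) | 1 | 2.5 | 3.3 | 3.8 | 3.9 |
| Minimax over anonymous estimators, $J_t/J_1$ | 1 | 2.7 | 4.6 | 8.9 | 15.8 |

Even with the best anonymous estimator, a thousand periods are worth fewer than sixteen independent ones.

## 6. Discussion and conclusion

### 6.1. Discussion

The results bear on which networked data are worth collecting. In the first scenario, further anonymous lists of contacts soon add little, because the same hidden population generates all of them. A pseudonym that persists between periods restores information of order $\rho t$, by Lemma 3.5.

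The restrictions of the theorems matter.

- The randomness of the population is the source of the loss. The results do not describe a population with known, evenly spaced scores.
- Theorem 3.4 does not cover an evaluator who also uses the published scores of non-neighbors.
- It is not claimed for arbitrary rules in the second scenario, where a lender could encode identities in the published scores. For that scenario, only the recursion (7) with the two stated kinds of gain is treated.
- Drifting true scores and bounded populations are not analyzed.

### 6.2. Conclusion

For constant scores in a Poisson population with fresh Gaussian publication noise, the best anonymous precision is of order $t+\rho\log^{3/2}(et)$. A one-step estimator attains the exact constant when $t=o(\sqrt\rho)$. When the estimates are published and averaged recursively, the high-density error has a positive floor. For the original recursion, it tends to $\nu C_*$ times the one-period Cramér–Rao bound.
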